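\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\oz}{\overline{z}}
\newcommand{\ov}{\overline{v}}
\newcommand{\oxi}{\overline{\xi}}
\newcommand{\Cf}{\mathcal{C}_f(\ox,\ov)}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the twice epi-differentiability\\
of a class of non-amenable functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
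Liu and Pan proved that, under metric subregularity and parabolic regularity, a
piecewise twice differentiable function composed with a parabolically
semidifferentiable mapping is properly twice epi-differentiable. We give a short
proof of this theorem that needs no calculus of tangent sets and no previously
known chain rule. It rests on one elementary lemma about polynomial curves and
polyhedra, which reduces the first- and second-order analysis to Taylor's formula
on a single piece. The same lemma yields their sufficient condition for parabolic
regularity. We treat both customary formulations of parabolic regularity, and show
by an example that they differ on this class of functions.

\medskip\noindent
\textbf{AMS classification:} 49J52; 90C46.
\end{abstract}

\section{Introduction}

Let $\X$ be a Euclidean space, and write $\overline{\R}:=\R\cup\{\infty\}$. Given
$\vartheta:\R^m\to\overline{\R}$ and $F:\X\to\R^m$, we study
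\begin{equation}\label{ffun}
 f(x):=\vartheta(F(x)),\qquad x\in\X,
\end{equation}
at a fixed point $\ox\in\dom f$. We put $\oy:=F(\ox)$. The following assumption is
in force throughout.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(i)] $\vartheta$ is piecewise twice differentiable (PWTD). That is,
$\dom\vartheta$ is the union of convex polyhedra $C_1,\ldots,C_s$, and $\vartheta$
agrees on $C_i$ with a function $\vartheta_i$ that is twice differentiable on an
open set containing $C_i$.
\item[(ii)] $F$ is parabolically semidifferentiable at $\ox$ (Definition~\ref{def-F}).
\item[(iii)] The metric subregularity qualification condition (MSQC) holds at $\ox$.
That is, there is $\kappa>0$ such that
$\dist(x,\dom f)\le\kappa\dist(F(x),\dom\vartheta)$ for all $x$ near $\ox$.
\end{enumerate}
\end{assumption}

Here $\vartheta$ may be nonconvex and $F$ may be nonsmooth. The model therefore
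covers disjunctive constraints, group sparsity penalties, and second-order cone and
semidefinite constraints; see \cite{LP}.

Rockafellar \cite{R88} established twice epi-differentiability for fully amenable
functions, in which $\vartheta$ is convex piecewise linear-quadratic and $F$ is of
class $C^2$. Mohammadi, Mordukhovich and Sarabi \cite{MMS22,MMS21} developed the
theory under the MSQC. Mohammadi and Sarabi \cite{MS20} treated more general convex
outer functions, and showed how twice epi-differentiability follows from parabolic
epi-differentiability and parabolic regularity. For smooth $F$, second-order
tangents to nonconvex and disjunctive constraint systems were studied in
\cite{BGYZZ,GYZ,Mehlitz}.

Liu and Pan \cite[Theorem 4.4]{LP} proved that the function \eqref{ffun} is properly
twice epi-differentiable at $\ox$ for every regular subgradient for which it is
parabolically regular. Their proof has four preparatory stages. The first gives
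chain rules for first- and second-order tangents to $\dom f$, with a stability
estimate for a perturbed second-order tangent system. The second is a calculus for
PWTD functions. The third combines the subderivative chain rule of Mohammadi
\cite{Moh} with second-order tangents to the epigraph of $f$. The fourth is a chain
rule for parabolic subderivatives.

The aim of this note is to replace these stages by one comparison. A polynomial
curve of degree at most $r$ either stays in a given polyhedron for small $\tau>0$,
or keeps a distance at least $c\tau^r$ from it. Hence a point of $\dom\vartheta$
within $o(\tau^r)$ of the curve lies in a piece that also contains an initial arc
of the curve. We prove this in Section~\ref{sec3}. In Section~\ref{sec4}, the cases
$r=1,2$ give the parabolic epi-differentiability of $f$, and then the theorem of Liu
and Pan (Theorem~\ref{main}). The chain rules come out as by-products.
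Section~\ref{sec5}, which the main theorem does not need, recovers their sufficient
condition for parabolic regularity \cite[Theorem 5.1]{LP}. Two further standing
hypotheses of \cite{LP} are not used: local Lipschitz continuity of $\vartheta$
relative to its domain, and parabolic semidifferentiability of $F$ away from $\ox$.

Several ingredients are known. For $r=1,2$, the above property of polyhedra is a
form of the classical description of their tangents
\cite[Exercise 6.47, Proposition 13.12]{RW}, which \cite{LP} also uses. Restoring
feasibility by the MSQC is a standard device \cite{GYZ,LP,MMS21}. The final passage
to twice epi-differentiability adapts \cite[Proposition 3.6, Theorem 3.8]{MS20}, and
the matching of upper and lower estimates in Section~\ref{sec5} follows
\cite{LP,MS20}.

\medskip\noindent
\textbf{Notation.} We write $[s]:=\{1,\ldots,s\}$ and
$(\xi F)(x):=\langle\xi,F(x)\rangle$. The regular and limiting subdifferentials are
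denoted by $\widehat\partial$ and $\partial$, as in \cite{RW}. The symbol
$\tau_k\downarrow0$ means that $\tau_k>0$ and $\tau_k\to0$.

\section{Preliminaries}\label{sec2}

We use the definitions of \cite{LP,RW}, with epi-convergence written in terms of
sequences.

\begin{definition}\label{def-F}
$F$ is \emph{parabolically semidifferentiable} at $\ox$ if, for all $w,z\in\X$, the
following limits exist in $\R^m$:
\begin{align*}
 dF(\ox)(w)&:=\lim_{\tau\downarrow0,\,w'\to w}\frac{F(\ox+\tau w')-F(\ox)}{\tau},\\
 F''(\ox;w,z)&:=\lim_{\tau\downarrow0,\,z'\to z}
 \frac{F(\ox+\tau w+\frac12\tau^2z')-F(\ox)-\tau\,dF(\ox)(w)}{\tau^2/2}.
\end{align*}
\end{definition}

For $h:\X\to\overline{\R}$, $x\in\dom h$ and $v\in\X$, the \emph{subderivative}, the
\emph{second subderivative} and the \emph{parabolic subderivative} are, respectively,
\begin{align*}
 dh(x)(w)&:=\liminf_{\tau\downarrow0,\,w'\to w}\Delta_\tau h(x)(w'),\\
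 d^2h(x|v)(w)&:=\liminf_{\tau\downarrow0,\,w'\to w}\Delta^2_\tau h(x|v)(w'),\\
 d^2h(x)(w|z)&:=\liminf_{\tau\downarrow0,\,z'\to z}\Delta^2_\tau h(x)(w|z').
\end{align*}
The last one is defined when $dh(x)(w)$ is finite, and the quotients are
\begin{align*}
 \Delta_\tau h(x)(w')&:=\tau^{-1}\big[h(x+\tau w')-h(x)\big],\\
 \Delta^2_\tau h(x|v)(w')&:=2\tau^{-2}\big[h(x+\tau w')-h(x)-\tau\langle v,w'\rangle\big],\\
 \Delta^2_\tau h(x)(w|z')&:=2\tau^{-2}\big[h(x+\tau w+\tfrac12\tau^2z')-h(x)-\tau\,dh(x)(w)\big].
\end{align*}
The \emph{critical cone} is
$\mathcal{C}_h(x,v):=\{w\mid dh(x)(w)=\langle v,w\rangle\}$.

\begin{definition}
$h$ is \emph{twice epi-differentiable} at $x$ for $v$ if, for every $w$ and every
$\tau_k\downarrow0$, there is $w^k\to w$ with
$\Delta^2_{\tau_k}h(x|v)(w^k)\to d^2h(x|v)(w)$. It is \emph{properly} so if, in
addition, $d^2h(x|v)$ is finite somewhere and is nowhere $-\infty$.

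$h$ is \emph{parabolically epi-differentiable} at $x$ for $w$ if
$d^2h(x)(w|\cdot)\not\equiv\infty$ and, for every $z$ and every $\tau_k\downarrow0$,
there is $z^k\to z$ with $\Delta^2_{\tau_k}h(x)(w|z^k)\to d^2h(x)(w|z)$.
\end{definition}

\begin{definition}\label{def-reg}
\emph{Parabolic regularity} of $h$ at $x$ for $v$ has two formulations.
\begin{enumerate}
\item[(R1)] For every $w\in\mathcal{C}_h(x,v)$, one has
$d^2h(x|v)(w)=\inf_z\{d^2h(x)(w|z)-\langle v,z\rangle\}$.
\item[(R2)] For every $w\in\mathcal{C}_h(x,v)$ with $d^2h(x|v)(w)<\infty$, there are
$t_k\downarrow0$ and $w^k=w+O(t_k)$ such that
$\Delta^2_{t_k}h(x|v)(w^k)\to d^2h(x|v)(w)$.
\end{enumerate}
\end{definition}

The two are treated as interchangeable in \cite[Definition 2.12]{LP}; compare
\cite[Proposition 3.6]{MS20}. Example~\ref{example} shows that they differ, so we
prove the theorem under each of them.

Sections~\ref{sec3} and~\ref{sec4} use only three general facts, all direct
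consequences of the definitions.
\begin{enumerate}
\item[(F1)] $v\in\widehat\partial h(x)$ if and only if
$dh(x)(w)\ge\langle v,w\rangle$ for all $w$ \cite[Exercise 8.4]{RW}.
\item[(F2)] $d^2h(x|v)$ is lower semicontinuous, and
$d^2h(x|v)(\lambda w)=\lambda^2d^2h(x|v)(w)$ for $\lambda>0$
\cite[Proposition 13.5]{RW}.
\item[(F3)] For any functions $h^k:\X\to\overline{\R}$ and any $w$, the infimum of
$\limsup_kh^k(w^k)$ over all sequences $w^k\to w$ is attained
\cite[Proposition 7.2]{RW}.
\end{enumerate}

\section{PWTD functions along polynomial curves}\label{sec3}

For a polynomial curve $p:\R\to\R^m$, let
\[
 I(p):=\{i\in[s]\mid p(\tau)\in C_i\ \text{for all sufficiently small }\tau>0\}.
\]
The pieces are closed, so $p(0)\in C_i$ whenever $i\in I(p)$.

\begin{lemma}\label{curve}
Let $r\ge1$ and let $p$ have degree at most $r$. Suppose that $\tau_k\downarrow0$,
$y^k\in\dom\vartheta$ and $y^k=p(\tau_k)+o(\tau_k^r)$. Then, for all large $k$,
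$y^k\in C_i$ implies $i\in I(p)$. Consequently, $I(p)\ne\emptyset$ and
\[
 \vartheta(y^k)=\vartheta(p(\tau_k))+o(\tau_k^r).
\]
\end{lemma}

\begin{proof}
Let $i\notin I(p)$. One of the finitely many affine inequalities $\ell\le0$ defining
$C_i$ is violated by $p(\tau)$ for arbitrarily small $\tau>0$. So the lowest-order
nonzero coefficient of the polynomial $\ell\circ p$ is positive. This polynomial has
degree at most $r$, so there is $c>0$ with $\ell(p(\tau))\ge c\tau^r$ for small
$\tau>0$. For large $k$ we get $\ell(y^k)\ge c\tau_k^r+o(\tau_k^r)>0$, and hence
$y^k\notin C_i$. This proves the first assertion.

For each large $k$, the points $y^k$ and $p(\tau_k)$ therefore lie in a common piece
$C_i$ with $i\in I(p)$. The finitely many functions $\vartheta_i$, $i\in I(p)$, are
$C^1$ near $p(0)$, so they share a Lipschitz constant $L$ there. Thus
$|\vartheta(y^k)-\vartheta(p(\tau_k))|\le L\|y^k-p(\tau_k)\|=o(\tau_k^r)$.
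\end{proof}

We apply the lemma to lines and parabolas. For $a,b\in\R^m$, put
\begin{equation}\label{p12}
 p_1(\tau):=\oy+\tau a,\qquad p_2(\tau):=\oy+\tau a+\tfrac12\tau^2b.
\end{equation}
Then $I(p_2)\subset I(p_1)$, by Lemma~\ref{curve} with $r=1$, $p=p_1$ and
$y^k=p_2(\tau_k)$. Taylor's formula for $\vartheta_i$ gives
\begin{align}
 \vartheta(p_1(\tau))&=\vartheta(\oy)+\tau\alpha_i+o(\tau)
   &&\text{for } i\in I(p_1),\label{taylor1}\\
 \vartheta(p_2(\tau))&=\vartheta(\oy)+\tau\alpha_i+\tfrac12\tau^2\beta_i+o(\tau^2)
   &&\text{for } i\in I(p_2),\label{taylor2}
\end{align}
where
\[
 \alpha_i:=\langle\nabla\vartheta_i(\oy),a\rangle,\qquad
 \beta_i:=\langle a,\nabla^2\vartheta_i(\oy)a\rangle+\langle\nabla\vartheta_i(\oy),b\rangle.
\]

\section{Twice epi-differentiability of $f$}\label{sec4}

Given $w,z\in\X$, we use the notation of Section~\ref{sec3} with $a:=dF(\ox)(w)$ and
$b:=F''(\ox;w,z)$, and we set
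\[
 q_1(\tau):=\ox+\tau w,\qquad q_2(\tau):=\ox+\tau w+\tfrac12\tau^2z.
\]
Definition~\ref{def-F} says that, for $r=1,2$ and $\tau_k\downarrow0$,
\begin{equation}\label{jet}
 x^k=q_r(\tau_k)+o(\tau_k^r)\quad\Longrightarrow\quad F(x^k)=p_r(\tau_k)+o(\tau_k^r).
\end{equation}
We say that a sequence $(\tau_k,x^k)$ \emph{follows} $q_r$ if $\tau_k\downarrow0$,
$x^k\in\dom f$ and $x^k=q_r(\tau_k)+o(\tau_k^r)$.

\begin{lemma}\label{follow}
Let $w,z\in\X$ and $r\in\{1,2\}$.
\begin{enumerate}
\item[(i)] If $(\tau_k,x^k)$ follows $q_r$, then $I(p_r)\neq\emptyset$ and
$f(x^k)=\vartheta(p_r(\tau_k))+o(\tau_k^r)$.
\item[(ii)] If $I(p_r)\ne\emptyset$, then for every $\tau_k\downarrow0$ there are
points $x^k$ such that $(\tau_k,x^k)$ follows $q_r$. For $r=1$ they can be chosen
with $x^k=q_1(\tau_k)+O(\tau_k^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(i)} By \eqref{jet}, Lemma~\ref{curve} applies to $y^k=F(x^k)$.

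\noindent\textbf{(ii)} For large $k$ we have $p_r(\tau_k)\in\dom\vartheta$, so the
MSQC gives
\[
 \dist(q_r(\tau_k),\dom f)\le\kappa\,\|F(q_r(\tau_k))-p_r(\tau_k)\|.
\]
For $r=2$ the right-hand side is $o(\tau_k^2)$ by \eqref{jet}. For $r=1$ it is
$O(\tau_k^2)$, because $F''(\ox;w,0)$ exists. Choose $x^k\in\dom f$ realizing the
distance up to an error $\tau_k^3$.
\end{proof}

The subderivative and the parabolic subderivative of $f$ can now be read off from
\eqref{taylor1} and \eqref{taylor2}.

\begin{proposition}\label{parab}
Let $w\in\X$.
\begin{enumerate}
\item[(i)] $df(\ox)(w)=\alpha_i$ for every $i\in I(p_1)$, and $df(\ox)(w)=\infty$ if
$I(p_1)=\emptyset$.
\item[(ii)] Suppose that $df(\ox)(w)$ is finite. For each $z\in\X$,
$d^2f(\ox)(w|z)=\beta_i$ for every $i\in I(p_2)$, and $d^2f(\ox)(w|z)=\infty$ if
$I(p_2)=\emptyset$. Moreover, $f$ is parabolically epi-differentiable at $\ox$
for $w$.
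\end{enumerate}
\end{proposition}

\begin{proof}
A difference quotient equals $\infty$ when $f$ is evaluated outside $\dom f$. So the
lower limits defining $df(\ox)(w)$ and $d^2f(\ox)(w|z)$ may be taken over the
sequences that follow $q_1$ and $q_2$, respectively. If $I(p_r)=\emptyset$, no
sequence follows $q_r$ by Lemma~\ref{follow}(i), and the corresponding quotients
tend to $\infty$.

\noindent\textbf{(i)} Let $i\in I(p_1)$. Sequences following $q_1$ exist by
Lemma~\ref{follow}(ii). Along each of them the first-order quotients tend to
$\alpha_i$, by Lemma~\ref{follow}(i) and \eqref{taylor1}.

\noindent\textbf{(ii)} Let $i\in I(p_2)$. Since $I(p_2)\subset I(p_1)$, we have
$\alpha_i=df(\ox)(w)$. By Lemma~\ref{follow}(i) and \eqref{taylor2}, the parabolic
quotients tend to $\beta_i$ along every sequence following $q_2$. By
Lemma~\ref{follow}(ii), such a sequence exists for every prescribed
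$\tau_k\downarrow0$.

It remains to show that $d^2f(\ox)(w|z)<\infty$ for some $z$. By part (i),
$I(p_1)\neq\emptyset$. So Lemma~\ref{follow}(ii) provides points
$\ox+\tau_kw+\frac12\tau_k^2z^k\in\dom f$ with $(z^k)$ bounded. If $z$ is a cluster
point of $(z^k)$, then a subsequence follows the corresponding $q_2$, and hence
$I(p_2)\ne\emptyset$.
\end{proof}

The pair $(\vartheta,\mathrm{id})$ satisfies Assumption~\ref{ass} at $\oy$, and for
the directions $a,b$ it produces the same curves $p_1,p_2$. Thus
Proposition~\ref{parab} also contains the chain rules
$df(\ox)(w)=d\vartheta(\oy)(a)$ and $d^2f(\ox)(w|z)=d^2\vartheta(\oy)(a|b)$ of
\cite[Lemma 4.1, Proposition 4.3]{LP}. We now turn to the main theorem.

\begin{theorem}\label{main}
Let $\ov\in\widehat\partial f(\ox)$, and let $f$ be parabolically regular at $\ox$
for $\ov$ in the sense of {\rm(R1)} or {\rm(R2)}. Then $f$ is properly twice
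epi-differentiable at $\ox$ for $\ov$, the domain of $d^2f(\ox|\ov)$ is $\Cf$, and
\begin{equation}\label{formula}
 d^2f(\ox|\ov)(w)=
 \begin{cases}
 \inf_{z\in\X}\{d^2f(\ox)(w|z)-\langle\ov,z\rangle\}&\text{if } w\in\Cf,\\
 \infty&\text{otherwise.}
 \end{cases}
\end{equation}
Under {\rm(R2)}, the infimum is a minimum.
\end{theorem}

\begin{proof}
Write $D:=d^2f(\ox|\ov)$, and let $\mu(w)$ denote the infimum in \eqref{formula}.
Fix $w\in\X$ and $\tau_k\downarrow0$.

\smallskip\noindent\textbf{Case 1: $w\notin\Cf$.} By (F1),
$df(\ox)(w)>\langle\ov,w\rangle$. Therefore
\[
 \Delta^2_\tau f(\ox|\ov)(w')
 =\frac2\tau\big[\Delta_\tau f(\ox)(w')-\langle\ov,w'\rangle\big]\to\infty
 \qquad\text{as }\tau\downarrow0,\ w'\to w.
\]
So $D(w)=\infty$, and $w^k:=w$ is the required sequence.

\smallskip\noindent\textbf{Case 2: $w\in\Cf$.} For all $\tau>0$ and $z'\in\X$ we now
have
\begin{equation}\label{identity}
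 \Delta^2_\tau f(\ox|\ov)(w+\tfrac12\tau z')
 =\Delta^2_\tau f(\ox)(w|z')-\langle\ov,z'\rangle.
\end{equation}
By Proposition~\ref{parab}(ii) and \eqref{identity}, each value
$d^2f(\ox)(w|z)-\langle\ov,z\rangle$ is the limit of
$\Delta^2_{\tau_k}f(\ox|\ov)(w^k)$ along some $w^k\to w$, and at least one of these
values is finite. By (F3), there is then a single sequence $w^k\to w$ with
\begin{equation}\label{sandwich}
 D(w)\le\liminf_k\Delta^2_{\tau_k}f(\ox|\ov)(w^k)
 \le\limsup_k\Delta^2_{\tau_k}f(\ox|\ov)(w^k)\le\mu(w)<\infty.
\end{equation}
Parabolic regularity has not been used so far. It suffices to show that
$D(w)\ge\mu(w)$. Under (R1) this is the hypothesis. Under (R2), since $D(w)<\infty$,
there are $t_k\downarrow0$ and a bounded sequence $(z^k)$ with
$\Delta^2_{t_k}f(\ox|\ov)(w+\frac12t_kz^k)\to D(w)$. For a cluster point $\oz$ of
$(z^k)$, identity \eqref{identity} gives
\[
 D(w)\ge d^2f(\ox)(w|\oz)-\langle\ov,\oz\rangle\ge\mu(w).
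\]
Together with \eqref{sandwich}, this also shows that $\oz$ attains the infimum.

\smallskip\noindent\textbf{Properness.} For $w=0$ we have $a=0$, so $df(\ox)(0)=0$
by Proposition~\ref{parab}(i), and $0\in\Cf$. Since
$\Delta^2_\tau f(\ox)(0|z')=\Delta_{\tau^2/2}f(\ox)(z')$, we get
\[
 d^2f(\ox)(0|z)=df(\ox)(z)\ge\langle\ov,z\rangle,
\]
with equality at $z=0$. Hence $D(0)=\mu(0)=0$. If $D(w)=-\infty$ for some $w$, then
(F2) gives $D(0)\le\liminf_{\lambda\downarrow0}\lambda^2D(w)=-\infty$, a
contradiction.
\end{proof}

The proof of \cite[Theorem 4.4]{LP} uses parabolic regularity in the form (R2), and
in that case Theorem~\ref{main} gives its full conclusion. Under (R1) alone, only
the attainment of the infimum is lost. The next example shows that this loss cannot
be avoided.

\begin{example}\label{example}
Take $\X=\R^2$, $m=1$, $\vartheta(y)=y$, $\ox=\ov=0$, and
\[
 f(x)=F(x)=\frac{x_1^6}{x_1^4+x_2^2}\quad(x\neq0),\qquad F(0)=0.
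\]
The MSQC is trivial, and $F$ is smooth off the origin. From $0\le F(x)\le x_1^2$ we
get $dF(0)\equiv0$, so $0\in\widehat\partial f(0)$ and every $w$ is critical. If
$w=0$ or $w_2\ne0$, then $F(\tau w+\frac12\tau^2z')=O(\tau^4)$ for bounded $z'$, so
$F''(0;w,z)=0$. In the remaining case, $w_1\ne0=w_2$, substitution gives
\[
 F''(0;w,z)=\frac{8w_1^6}{4w_1^4+z_2^2}.
\]
Thus $F$ is parabolically semidifferentiable on $\R^2$, and $\mu\equiv0$. Since
$f\ge0$, \eqref{sandwich} gives $0\le D\le\mu$, so (R1) holds. For $w=(1,0)$ the
infimum is not attained, so (R2) fails by Theorem~\ref{main}.
\end{example}

\section{Parabolic regularity of $f$}\label{sec5}

We finish with the sufficient condition of \cite[Theorem 5.1]{LP}. Put
$\psi:=d\vartheta(\oy)$ and, for $\xi\in\R^m$,
\[
 d^2(\xi F)(\ox)(w):=\liminf_{\tau\downarrow0,\,w'\to w}
 \frac{\langle\xi,\,F(\ox+\tau w')-\oy-\tau\,dF(\ox)(w')\rangle}{\tau^2/2}.
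\]
In \cite{LP} the multiplier is taken from $\partial\vartheta(\oy)$, which is assumed
to equal $\widehat\partial\vartheta(\oy)$. We only need it to be a regular
subgradient. A function is called \emph{regular} at a point if its epigraph is
Clarke regular at the corresponding point of the graph.

\begin{theorem}\label{suff}
Let $\ov\in\X$ and $\oxi\in\widehat\partial\vartheta(\oy)$ satisfy
$\langle\oxi,dF(\ox)(w')\rangle\ge\langle\ov,w'\rangle$ for all $w'\in\X$. Suppose
that, for every $w\in\Cf$ and with $a=dF(\ox)(w)$,
\begin{equation}\label{cond}
 \inf_{z\in\X}\big\{d\psi(a)(F''(\ox;w,z))-\langle\ov,z\rangle\big\}
 =d^2(\oxi F)(\ox)(w).
\end{equation}
Then $\ov\in\widehat\partial f(\ox)$, and $f$ is parabolically regular in the sense
of {\rm(R1)} and properly twice epi-differentiable at $\ox$ for $\ov$. If
$\vartheta$ is regular at $\oy$, then $d\psi(a)$ in \eqref{cond} is the support
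function of
$\mathcal{A}:=\{u\in\partial\vartheta(\oy)\mid\langle u,a\rangle=\psi(a)\}$.
\end{theorem}

\begin{proof}
By the first-order chain rule and (F1),
\[
 df(\ox)(w')=\psi(dF(\ox)(w'))\ge\langle\oxi,dF(\ox)(w')\rangle\ge\langle\ov,w'\rangle
 \quad\text{for all }w',
\]
so $\ov\in\widehat\partial f(\ox)$. For each $i$ with $\oy\in C_i$, let $K_i$ be the
polyhedral cone obtained from the inequalities of $C_i$ that are active at $\oy$. It
contains $C_i-\oy$ and coincides with this set near the origin. By
Proposition~\ref{parab}(i) for $(\vartheta,\mathrm{id})$, the function $\psi$ is
PWTD with pieces $K_i$, and $\psi=\langle\nabla\vartheta_i(\oy),\cdot\rangle$
on $K_i$.

Fix $w\in\Cf$, and keep the notation $D$ and $\mu$. The set $I(p_1)$ is nonempty. The
number $Q:=\langle a,\nabla^2\vartheta_i(\oy)a\rangle$ is the same for all
$i\in I(p_1)$, since it is the second right derivative of $\vartheta\circ p_1$ at
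$0$. Because $p_2(\tau)-\oy=\tau(a+\frac12\tau b)$, the set $I(p_2)$ consists of
those $i$ for which $a+\tau b\in K_i$ for all small $\tau>0$. Applying
Proposition~\ref{parab}(i) to $(\psi,\mathrm{id})$ at $a$, we find that
$d\psi(a)(b)$ equals $\langle\nabla\vartheta_i(\oy),b\rangle$ for $i\in I(p_2)$, and
equals $\infty$ if $I(p_2)=\emptyset$. Hence $d^2f(\ox)(w|z)=Q+d\psi(a)(b)$ by
Proposition~\ref{parab}(ii). From \eqref{sandwich} and \eqref{cond},
\begin{equation}\label{upper}
 D(w)\le\mu(w)=Q+d^2(\oxi F)(\ox)(w)<\infty.
\end{equation}

For the reverse inequality, take $\tau_k\downarrow0$ and $w^k\to w$ with
$\Delta^2_{\tau_k}f(\ox|\ov)(w^k)\to D(w)$. The points
$y^k:=F(\ox+\tau_kw^k)=p_1(\tau_k)+o(\tau_k)$ eventually lie in $\dom\vartheta$. By
Lemma~\ref{curve}, after passing to a subsequence, they lie in one piece $C_i$ with
$i\in I(p_1)$. Then $y^k-\oy\in K_i$, and (F1) gives
\[
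 \langle\nabla\vartheta_i(\oy),y^k-\oy\rangle=\psi(y^k-\oy)\ge\langle\oxi,y^k-\oy\rangle.
\]
Taylor's formula for $\vartheta_i$ and the hypothesis on $\oxi$ now yield
\[
 \vartheta(y^k)-\vartheta(\oy)-\tau_k\langle\ov,w^k\rangle
 \ge\tfrac12\tau_k^2Q+\langle\oxi,\,y^k-\oy-\tau_k\,dF(\ox)(w^k)\rangle+o(\tau_k^2).
\]
Dividing by $\tau_k^2/2$ and letting $k\to\infty$, we obtain
$D(w)\ge Q+d^2(\oxi F)(\ox)(w)$. With \eqref{upper} this proves (R1), and
Theorem~\ref{main} applies.

For the last assertion we use \cite[Theorem 8.30]{RW}: if $h$ is regular at $y$ and
$dh(y)(0)=0$, then $dh(y)$ is the support function of the nonempty closed convex set
$\partial h(y)$. With $h=\vartheta$, it shows that $\psi$ is the support function of
$\partial\vartheta(\oy)$. So $\psi$ is proper, lower semicontinuous and convex,
hence regular at $a$, and $\partial\psi(a)$ is the set $\mathcal{A}$ of maximizers
of $\langle\cdot,a\rangle$ over $\partial\vartheta(\oy)$. Since $d\psi(a)(0)=0$, a
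second application with $h=\psi$ completes the proof.
\end{proof}

Condition (R1) is also what the proof of \cite[Theorem 5.1]{LP} verifies. It cannot
be strengthened to (R2), because Example~\ref{example} satisfies the hypotheses of
Theorem~\ref{suff} with $\oxi=1$.

\end{document}
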